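# A Short Proof of the Interpolation Conditions for Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the theorem of Bousselmi, Hendrickx and Glineur that characterizes the Gram matrices of points and gradients of quadratic functions $\frac12x^TQx$ with $\mu I\preceq Q\preceq LI$. This theorem makes the *Performance Estimation Problem* (PEP) on these functions a semidefinite program.
In this note, we prove it in a few lines, by reading $Q$ off a corner of one orthogonal projector. The proof holds for all real $\mu\le L$ and uses no pseudoinverse, Schur complement, extension theorem or case distinction.

*Keywords:* Performance estimation, Interpolation conditions, Quadratic functions, Orthogonal projectors

## 1. INTRODUCTION

Drori and Teboulle (2014) proposed to treat the search for the worst case of a first-order method as an optimization problem, called a *Performance Estimation Problem* (PEP). Taylor et al. (2017) made its semidefinite formulation exact by means of *interpolation conditions*, which decide whether finitely many points, gradients and values come from a function of a given class.

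For the class $\mathcal Q_{\mu,L}$ of functions $f(x)=\frac12x^TQx$ with $Q$ symmetric and $\mu I\preceq Q\preceq LI$, such conditions were announced in Bousselmi et al. (2022, Theorem 2) and proved in Bousselmi et al. (2024). Their necessity is easy. The work lies in building $Q$ from the data, which can also be done with the extension theory of Krein (1947).

In this note, we give a direct construction. The conditions say that a certain product $U^TV$ is symmetric positive semidefinite. We append a square root of this product to $U$, and its opposite to $V$, so that the two ranges become orthogonal. A corner of the projector onto the first range then gives $Q$.

The complete proof is in Section 4 and relies on none of the works above. Section 5 compares it with earlier proofs and credits the ideas it borrows. Section 6 deduces the known conditions for rectangular matrices.

## 2. PEP FORMULATION

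Let $0\le\mu\le L$, so that every $f\in\mathcal Q_{\mu,L}$ attains its minimum value $0$ at the origin. Its gradient at $x_i$ is $g_i=Qx_i$ and its value there is $\frac12x_i^Tg_i$. For a method with fixed coefficients $h_{k,i}$, started within distance $R$ of the origin, the worst value at the $N$-th point, over all dimensions, is

$$
\begin{aligned}
\max_{x_i,\,g_i}\quad&\tfrac12x_N^Tg_N\\
\text{s.t.}\quad&x_k=x_1-\sum_{i<k}h_{k,i}\,g_i\quad\forall k,\\
&\|x_1\|^2\le R^2,\\
&g_i=Qx_i\quad\forall i,\ \text{for some symmetric }Q\text{ with }\mu I\preceq Q\preceq LI.
\end{aligned}
\tag{PEP-Q}
$$

The objective and the first two constraints can be written linearly in the scalar products of the vectors $x_i$ and $g_i$. It remains to express the last constraint through these scalar products.

## 3. PROBLEM STATEMENT

From now on, $\mu\le L$ are arbitrary real numbers. We write $\mathbb S^d$ for the set of real symmetric $d\times d$ matrices, and we store the points as the columns of a matrix $X$.

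**Definition 1** (Bousselmi et al. (2022)). The set $\mathcal G_{\mu,L,N}$ of *$(\mu,L,N)$-quadratic-Gram matrices* consists of all matrices

$$
\begin{pmatrix}X&QX\end{pmatrix}^T\begin{pmatrix}X&QX\end{pmatrix}\in\mathbb S^{2N},
$$

where $d\in\mathbb N$, $X\in\mathbb R^{d\times N}$, $Q\in\mathbb S^d$ and $\mu I\preceq Q\preceq LI$.

The problem is to describe this set without reference to $Q$. Our construction uses two facts of elementary linear algebra.

- A symmetric positive semidefinite matrix can be written as $Z^TZ$.
- The orthogonal projector $\Pi$ onto a subspace is symmetric, satisfies $0\preceq\Pi\preceq I$, fixes that subspace and vanishes on its orthogonal complement.

## 4. INTERPOLATION CONDITIONS

**Theorem 2** (Bousselmi et al. (2022, 2024)). *Let $\mu\le L$ be real numbers and let*

$$
G=\begin{pmatrix}A&B\\B^T&C\end{pmatrix}\in\mathbb S^{2N}
$$

*have blocks of size $N\times N$. Then $G\in\mathcal G_{\mu,L,N}$ if and only if*

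$$G\succeq0,\tag{C1}$$

$$B=B^T,\tag{C2}$$

$$M:=(\mu+L)B-\mu LA-C\succeq0.\tag{C3}$$

The original statement takes $0\le\mu\le L$ and writes (C3) divided by $\mu+L>0$, that is, $B\succeq\frac{\mu L}{\mu+L}A+\frac1{\mu+L}C$.

*Proof.* Whenever $G=(X\ \ Y)^T(X\ \ Y)$ with $X,Y\in\mathbb R^{d\times N}$ and $B=B^T$, expanding the product gives

$$
(Y-\mu X)^T(LX-Y)=M.\tag{1}
$$

*Necessity.* Let $G=(X\ \ Y)^T(X\ \ Y)$ with $Y=QX$ as in Definition 1. Then $G\succeq0$, and $B=X^TQX$ is symmetric. By (1), $M=X^T(Q-\mu I)(LI-Q)X$. This is positive semidefinite because $(\lambda-\mu)(L-\lambda)\ge0$ for every eigenvalue $\lambda$ of $Q$.

*Sufficiency.* Factor $G=(X\ \ Y)^T(X\ \ Y)$ with $X,Y\in\mathbb R^{d\times N}$, and factor $M=Z^TZ$. By (1),

$$
\begin{pmatrix}Y-\mu X\\Z\end{pmatrix}^T\begin{pmatrix}LX-Y\\-Z\end{pmatrix}=M-M=0.
$$

The orthogonal projector $\Pi$ onto the range of the first stacked matrix therefore fixes that matrix and annihilates the second. Applying it to their sum gives

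$$
\Pi\begin{pmatrix}(L-\mu)X\\0\end{pmatrix}=\begin{pmatrix}Y-\mu X\\Z\end{pmatrix}.\tag{2}
$$

Let $T$ be the upper left $d\times d$ block of $\Pi$ and set

$$
Q=\mu I+(L-\mu)T.\tag{3}
$$

The first block row of (2) says that $QX=Y$. As a principal submatrix of $\Pi$, the matrix $T$ is symmetric with $0\preceq T\preceq I$. Hence $Q$ is symmetric with $\mu I\preceq Q\preceq LI$, and $G\in\mathcal G_{\mu,L,N}$. $\blacksquare$

For $N=1$, the proof has a simple picture. Condition (C3) places $y$ in the ball whose diameter is the segment $[\mu x,Lx]$. The extra coordinate lifts $y$ to the sphere with the same diameter in one more dimension. By Thales' theorem, the vectors joining the lifted point to the two ends of the segment are orthogonal.

The proof accepts *any* factorization of $G$. It therefore interpolates given vectors in their own space, which is the form of the result in Bousselmi et al. (2024, Theorem 3.3).

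**Corollary 3.** *Let $\mu\le L$ be real numbers and $X,Y\in\mathbb R^{d\times N}$. There exists $Q\in\mathbb S^d$ with $\mu I\preceq Q\preceq LI$ and $QX=Y$ if and only if*

$$
X^TY=Y^TX\quad\text{and}\quad(Y-\mu X)^T(LX-Y)\succeq0.\tag{4}
$$

*Proof.* For $G=(X\ \ Y)^T(X\ \ Y)$, condition (C1) holds, and by (1) the conditions (4) are (C2) and (C3). Use this factorization in the proof of Theorem 2. $\blacksquare$

If function values $f_i$ are also prescribed, one only adds the equations $f_i=\frac12B_{ii}$, since every interpolating $Q$ satisfies $x_i^TQx_i=B_{ii}$.

## 5. RELATION BETWEEN THIS PROOF AND EARLIER ONES

**The proof in the PEP literature.** Bousselmi et al. (2024) first treat rectangular matrices of bounded norm. Their Lemma 3.4 builds an interpolant for a special factorization of the Gram matrices, made of pseudoinverses and square roots of Schur complements. Their Lemma 3.5 transfers it to the given vectors. Each lemma is proved in an appendix. Symmetry is tracked through both, and a shift of the spectrum then gives Corollary 3. Section 4 needs neither lemma.

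**Krein's theorem.** For $(\mu,L)=(-1,1)$, conditions (4) say that $Xz\mapsto Yz$ is a well-defined symmetric contraction on the range of $X$. Corollary 3 is then the finite-dimensional case of a theorem of Krein (1947): a symmetric contraction on a subspace extends to a self-adjoint contraction on the whole space. Conditions (C1)–(C3) are also the known criterion for $A,B,C$ to be the first three moments of a positive matrix measure on an interval $[\mu,L]$; see Choque Rivero et al. (2007) and Zagorodnyuk (2009).

The shortest earlier route that we know uses the Krein–von Neumann extension, as in the proof of Krein's theorem by Sebestyén and Tarcsay (2022, Section 7). In matrix terms, one sets $U=Y-\mu X$ and $S=U^TX$, and takes

$$
Q=\mu I+US^\dagger U^T,\tag{5}
$$

where $S^\dagger$ is the pseudoinverse. The verification has four steps.

1. Treat the case $\mu=L$ separately.
2. Derive $U^TU\preceq(L-\mu)S$, so that $S\succeq0$ and $Q\succeq\mu I$.
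3. Deduce $\ker S\subseteq\ker U$, so that $US^\dagger S=U$ and $QX=Y$.
4. Convert the inequality of step 2 into $US^\dagger U^T\preceq(L-\mu)I$, for instance by a Schur complement or by passing to an adjoint.

For $\mu<L$, the matrices (3) and (5) coincide. Indeed, $W=\binom UZ$ satisfies $W^TW=U^TU+M=(L-\mu)S$, and $\Pi=W(W^TW)^\dagger W^T$. The interpolant is thus classical, and the simplification lies in its verification. At the price of the factorization $M=Z^TZ$, the four steps are replaced by one orthogonality relation. Both spectral bounds are inherited from the projector. Nothing is inverted, so singular data and the case $\mu=L$ need no attention.

**Borrowed ideas.** Appending a square root of the slack to turn an inequality into an equality, and then taking a corner, is the standard device of dilation theory; see Halmos (1950). Bousselmi et al. (2025, Proposition 3.3) use it to pass from unitary to isometric interpolation, while quoting Corollary 3 as a known result. When $M=0$ and $(\mu,L)=(-1,1)$, no extra rows are needed, and (3) is a block Householder reflector as in Schreiber and Parlett (1988). Our contribution is the combination of these ideas into the proof of Section 4, which we have not seen elsewhere.

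## 6. APPLICATION TO RECTANGULAR MATRICES

The gradient of $g(Kx)$ is $K^T\nabla g(Kx)$. A PEP on such functions must therefore describe products with both $K$ and $K^T$. The conditions for this are Theorem 3.1 of Bousselmi et al. (2024), a form of the norm-preserving completion theorem of Parrott (1978) and Davis et al. (1982). They follow from Corollary 3 through the usual embedding of a rectangular matrix in a symmetric one. Below, $\|\cdot\|$ is the spectral norm.

**Corollary 4.** *Let $L\ge0$, $X_1\in\mathbb R^{n\times N_1}$, $Y_1\in\mathbb R^{m\times N_1}$, $X_2\in\mathbb R^{m\times N_2}$ and $Y_2\in\mathbb R^{n\times N_2}$. There exists $K\in\mathbb R^{m\times n}$ with $\|K\|\le L$, $KX_1=Y_1$ and $K^TX_2=Y_2$ if and only if*

$$
X_1^TY_2=Y_1^TX_2\quad\text{and}\quad Y_j^TY_j\preceq L^2X_j^TX_j\quad(j=1,2).\tag{6}
$$

*Proof.* If $K$ exists, both sides of the equality are $X_1^TK^TX_2$, and the inequalities follow from $\|K\|=\|K^T\|\le L$.

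Conversely, assume (6) and set

$$
X=\begin{pmatrix}X_1&0\\0&X_2\end{pmatrix},\qquad Y=\begin{pmatrix}0&Y_2\\Y_1&0\end{pmatrix}.
$$

The equality in (6) makes $X^TY$ symmetric. Hence $(Y+LX)^T(LX-Y)=L^2X^TX-Y^TY$, which is block diagonal with blocks $L^2X_j^TX_j-Y_j^TY_j\succeq0$. Corollary 3 with $\mu=-L$ gives $Q\in\mathbb S^{n+m}$ with $\|Q\|\le L$ and $QX=Y$.

Let $K$ be the lower left $m\times n$ block of $Q$. Then $\|K\|\le L$, and the off-diagonal blocks of $QX=Y$ read $KX_1=Y_1$ and $K^TX_2=Y_2$. $\blacksquare$

## 7. CONCLUSION

The sufficiency of the interpolation conditions for $\mathcal Q_{\mu,L}$ follows from two Gram factorizations and one orthogonal projection. The argument covers all real $\mu\le L$ and data of any rank, and it builds the Hessian in the space where the data are given. The conditions for rectangular matrices of bounded norm, needed for objectives such as $g(Kx)$ and $h(x)+g(Kx)$, follow as a corollary.
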